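# Sharp Confidentiality Limits for Sparse Signals Under Non-Gaussian One-Time Random Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—A one-time Gaussian sensing matrix hides everything about a signal except its energy. For other matrices, the leakage about a sparse signal depends on the sparsity basis. We determine how much the best basis can achieve. Let the matrix entries be i.i.d. with a fixed symmetric non-Gaussian law having all moments, and let $r$ be the order of its first nonzero cumulant beyond the variance. For $\log n\le k\le n$, every public orthonormal basis of $\mathbb R^n$ has two unit-energy $k$-sparse signals that can be distinguished from $O(M)$ measurements, where**

$$M=\min\left\{\frac{n^{r-1}}{k\log(en/k)},\ \frac{(n/k)^r}{\log^2(en/k)}\right\}.$$

**If the characteristic function of the entries decays polynomially, or the measurements carry Gaussian noise of fixed positive variance, there is a basis in which $o(M)$ measurements distinguish no such pair. For uniform entries, vanishing worst-case distinguishability is therefore compatible with exact recovery if and only if $k=o(n^{4/5}/\log^{2/5}n)$. Neither the Walsh–Hadamard basis nor a typical Haar basis reaches this limit. Both bounds follow from finding, up to constants, how nearly constant the $\ell_r$ norm can be on the sparse unit vectors of an orthonormal basis.**

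***Index Terms*—Compressed sensing, confidentiality, Euclidean sections, lower bounds, orthogonal matrices, random projections.**

## I. Introduction

Compressed sensing (CS) acquires a sparse signal through a small number of random linear measurements [2]. When the sensing matrix is secret and used only once, the same operation also acts as a cipher [3]. Bianchi, Bioglio and Magli [1] proved that a Gaussian matrix then discloses the energy of the signal and nothing else. Simpler entries, such as uniform or Bernoulli variables, leak more.

For a signal of length $n$ with $k$ nonzero coefficients, this additional leakage depends on the basis. Consider a Hadamard basis and entries satisfying a Poincaré inequality. The estimates of [1, Sec. IV-B] bound the advantage of any detector that sees $m$ measurements by $O(\sqrt{mk^2/n})$. Recovery requires $m\ge2k$, so this guarantee covers $k=o(n^{1/3})$. The basis is a design parameter, because the sensor may apply a public orthogonal transform before measuring. One can therefore ask how far a better analysis and a better basis can extend the guarantee.

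In this paper, we answer this question up to constant factors, for $k\ge\log n$ and symmetric non-Gaussian entries having all moments. We first show that every basis has a pair of sparse signals that a simple moment test distinguishes. Under a mild smoothness condition, we then construct one basis that matches this attack for all these values of $k$ simultaneously. For uniform entries, the number of measurements that can be released grows from the order $n/k^2$ of [1] to

$$\min\left\{\frac{n^3}{k\log(en/k)},\ \frac{n^4}{k^4\log^2(en/k)}\right\},$$

and no orthonormal basis allows a larger order.

A Haar-distributed basis falls short because its entries have Gaussian tails. We deform it through a convex program that shortens the tails while retaining exact orthogonality, concentration of measure, and the low-order Gaussian moments.

Section II gives the model and reviews earlier work. Section III states the main results. Section IV introduces a geometric security metric and the optimal basis, and Section V presents the attacks. Sections VI and VII discuss the scope of the results. The longer proofs are in the Appendix.

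## II. Background

### A. Notations

For a vector $x$ and an even integer $j$, we write $p_j(x)=\sum_i x_i^j$. The operator and Frobenius norms of a matrix are $\|X\|$ and $\|X\|_F$. The symbol $\circ$ denotes the entrywise product, and scalar polynomials act on matrices entrywise. The monic Hermite polynomials for the standard Gaussian law are $\mathrm{He}_l$. For a random variable, $\|\xi\|_{L^p}=(E|\xi|^p)^{1/p}$. Logarithms are natural, and

$$\Lambda=\log(en/k).$$

The positive constants $c,C$ may change from line to line. They depend only on the entry law and the noise level, and in geometric statements only on the integer $r$ defined below. Throughout, $n$ exceeds a threshold depending only on $r$.

### B. Compressed Sensing

For an orthogonal $n\times n$ matrix $\Phi$, let

$$\mathcal S_k(\Phi)=\{\Phi\theta:\ \|\theta\|_0\le k,\ \|\theta\|_2=1\}.$$

The measurements are

$$y=Ax+\sigma g, \tag{1}$$

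where $A$ is $m\times n$, $g$ is an independent standard Gaussian vector, and $\sigma\ge0$ is fixed. The model of [1] has $\sigma=0$.

The entries of $A$ are independent copies of a variable $a$. We always assume that $a$ is symmetric and non-Gaussian, with unit variance and finite moments of all orders. The Gaussian law is determined by its moments, so there is a least $r\ge3$ for which the cumulant $\kappa_r$ of $a$ is nonzero. By symmetry, $r$ is even. Uniform and Bernoulli entries have $r=4$.

The upper bounds on leakage also use the following condition.

**(R)** Either $\sigma>0$, or $|Ee^{ita}|=O(|t|^{-\alpha})$ as $|t|\to\infty$ for some $\alpha>0$.

Every density of bounded variation satisfies (R), including the uniform density and all log-concave densities.

### C. Security Definitions and Attack Model

The adversary knows $\Phi$ and observes $y$. The matrix $A$ is secret and is never reused. Let $\delta_m(x,x')$ be the total variation distance between the laws of (1) for two signals. It is the largest difference between detection and false-alarm probabilities that a detector can achieve, which is the distinguishability notion of [1]. We study its worst case over equal-energy sparse signals:

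$$\vartheta(\Phi,k,m)=\sup_{x,x'\in\mathcal S_k(\Phi)}\delta_m(x,x'). \tag{2}$$

Signals that are sparse in another orthonormal basis $\Psi$ can be sensed with $A\Phi\Psi^T$. Minimizing (2) over $\Phi$ is thus the same as choosing the best public orthogonal preconditioner.

### D. Related Works

Cambareri *et al.* [4] studied the asymptotic secrecy of Bernoulli measurements. Yu [5] analyzed Bernoulli matrices multiplied by a unitary transform, using a Gaussian approximation. Cho and Yu [6] gave approximate distinguishability formulas for sparse matrices in terms of the $\ell_4$ norm of the signal. To our knowledge, no earlier work determines the minimum of (2) over bases.

Normal approximation of weighted sums is treated in [7], [8]. Lemma 1 below is an application of the classical Edgeworth method [9].

On the geometric side, almost Euclidean subspaces of $\ell_r^n$ have dimension $O(n^{2/r})$ [10], and the distortion of a random subspace is analyzed in [11]. A sparse version for Gaussian matrices appears in [12]. These results suggest the correct powers of $k$ and $n$, but they do not give either of our matching bounds. A single subspace of dimension $cn^{1/r}$ can be exactly Euclidean [13], so a lower bound for small $k$ must use many supports together. For large $k$, Haar bases turn out to be suboptimal. Orthogonal matrices with uniformly small entries are known [14], but the Walsh–Hadamard example shows that small entries are not enough.

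Our proofs borrow the interpolation argument of Maurey and Pisier [15], a Haar-to-Gaussian comparison in the manner of Marcus and Pisier [16], and the counting argument of Kővári, Sós and Turán [17].

## III. Confidentiality of the Measurements

Define

$$M=\min\left\{\frac{n^{r-1}}{k\Lambda},\ \frac{n^r}{k^r\Lambda^2}\right\},\qquad \Delta=\frac{\sqrt{k\Lambda}}{n^{(r-1)/2}}+\Lambda\Big(\frac kn\Big)^{r/2}, \tag{3}$$

so that $M^{-1/2}\le\Delta\le2M^{-1/2}$. The first result limits every basis.

**Proposition 1.** *For every orthogonal $\Phi$, every $\log n\le k\le n$ and every $m\ge1$,*

$$\vartheta(\Phi,k,m)\ge1-CM/m.$$

*Proof.* Combine Lemma 2 and Proposition 4 of Section V. □

The second result shows that this limit is attained.

**Proposition 2.** *Assume (R). There is an orthogonal matrix $\Phi_*$, depending only on $n$ and $r$, such that for all $1\le k\le n$ and $m\ge1$,*

$$\vartheta(\Phi_*,k,m)\le C\sqrt{m/M}.$$

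*Proof.* Combine Lemma 1 and Proposition 3 of Section IV. □

Together, the two results give the largest sparsity that can be protected at the usual sampling rates, which are of order $k$ and $k\Lambda$.

**Corollary 1.** *Assume (R). Fix $b\in\{2,3\}$, let $k=k(n)$ and $m=\Theta(k\Lambda^{b-2})$, and put*

$$k_b=\big(n^r/\log^b n\big)^{1/(r+1)}.$$

*As $n\to\infty$, the quantity $\inf_\Phi\vartheta(\Phi,k,m)$ tends to $0$ if and only if $k/k_b\to0$. It tends to $1$ if $k/k_b\to\infty$.*

*Proof.* Since $k\Lambda\le n$, the ratio $m/M$ is of order $F(k)+O(1/n)$, where $F(k)=k^{r+1}\Lambda^b/n^r$. We have $F(k_b)=\Theta(1)$ and

$$\frac{d\log F}{d\log k}=r+1-\frac b\Lambda\in[2,r+1].$$

Hence $m/M\to0$ exactly when $k/k_b\to0$, and $m/M\to\infty$ when $k/k_b\to\infty$. Propositions 1 and 2 settle these two cases.

Suppose finally that $k/k_b$ stays bounded below along a subsequence. Proposition 1 then gives $\vartheta(\Phi,k,jm)\ge1/2$ for some fixed integer $j$ and every $\Phi$. Total variation is subadditive over independent blocks, so $\vartheta(\Phi,k,m)\ge1/(2j)$. □

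## IV. Security Metrics

### A. Signal Distinguishability

For a unit signal $x$, the first cumulant of a measurement that depends on $x$ is $\kappa_rp_r(x)$. We therefore measure a basis by the oscillation

$$\omega_k(\Phi)=\max_{\mathcal S_k(\Phi)}p_r-\min_{\mathcal S_k(\Phi)}p_r.$$

The next lemma bounds the contribution of all the higher cumulants.

**Lemma 1.** *Under (R), all unit vectors $x,x'$ satisfy*

$$\delta_m(x,x')\le C\sqrt m\,\big(|p_r(x)-p_r(x')|+p_{r+2}(x)+p_{r+2}(x')\big).$$

*Proof.* See the Appendix. □

### B. An Optimal Basis

Let $U$ be Haar distributed on $SO(n)$. For a small $\varepsilon>0$ and parameters $\gamma_l\in[-1,1]$, set

$$v=\varepsilon\Big(\mathrm{He}_{r+1}+\sum_{l=3,5,\dots,r-1}\gamma_l\,\mathrm{He}_l\Big),\qquad V(z)=\int_0^zv(t)\,dt,$$

and define

$$\Phi(U)=\arg\min_{\|X\|\le1}\ \frac12\|X-2U\|_F^2+\frac1n\sum_{i,j}V(\sqrt n\,X_{ij}). \tag{4}$$

The target $2U$ lies outside the feasible set and, with high probability, forces every singular value of the solution to equal one. The leading term of $V$ suppresses large entries. The parameters $\gamma_l$ restore the Gaussian moments of the entries up to order $r$. Without that correction, the mean of $p_r(\Phi\theta)$ would depend too strongly on $\theta$.

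**Proposition 3.** *For every even $r\ge4$, there are parameters $\varepsilon,\gamma$ and a realization $\Phi_*$ of (4) that is orthogonal and satisfies*

$$\big|p_r(x)-(r-1)!!\,n^{1-r/2}\big|+p_{r+2}(x)\le C\Delta$$

*for all $1\le k\le n$ and all $x\in\mathcal S_k(\Phi_*)$.*

*Proof.* See the Appendix. □

## V. Attacks to CS Measurements

### A. Detection Attack

**Lemma 2.** *If $\omega_k(\Phi)>0$, then $\vartheta(\Phi,k,m)\ge1-C/(m\,\omega_k(\Phi)^2)$.*

*Proof.* For a unit signal, the moment–cumulant formula gives

$$Ey_i^r=(r-1)!!\,(1+\sigma^2)^{r/2}+\kappa_rp_r(x),\qquad Ey_i^{2r}\le C.$$

Choose the two signals at which $p_r$ is extremal. Compare $m^{-1}\sum_iy_i^r$ with the midpoint of its two possible means. By Chebyshev's inequality, each error probability is at most $C/(m\,\omega_k(\Phi)^2)$. □

### B. Attack on an Arbitrary Basis

**Proposition 4.** *For every even $r\ge4$, every orthogonal $\Phi$ and every $\log n\le k\le n$, we have $\omega_k(\Phi)\ge c\Delta$.*

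*Proof.* See the Appendix. □

Propositions 3 and 4 show that $\min_\Phi\omega_k(\Phi)=\Theta(\Delta)$ throughout this range. The two terms of $\Delta$ come from different signals. The first comes from accumulating small irregularities that every basis has. The second comes from making up to about $\Lambda$ coordinates large at the same time.

### C. Walsh–Hadamard and Haar Bases

**Lemma 3.** *(a) For the Walsh–Hadamard basis and $2\le k\le n$, the bound of Proposition 1 and, under (R), the bound of Proposition 2 hold with $M$ replaced by $(n/k)^{r-2}$.*

*(b) If $k\Lambda\ge Cn^{2/r}$, a Haar basis satisfies $\omega_k\ge c(k\Lambda/n)^{r/2}$ with probability tending to one.*

*Proof.* (a) Every $x\in\mathcal S_k$ has $\|x\|_\infty^2\le k/n$. Thus $p_{r+2}(x)\le p_r(x)\le(k/n)^{r/2-1}$, and Lemma 1 gives the upper bound. Let $k'\in(k/2,k]$ be a power of two. The normalized indicator of a binary subspace of size $k'$ is mapped to a vector with $p_r=(k'/n)^{r/2-1}$, whereas a basis vector has $p_r=n^{1-r/2}$. Lemma 2 gives the lower bound.

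(b) Each row and column is distributed as a normalized Gaussian vector. With probability tending to one, the $k$ largest entries of the first row have energy at least $ck\Lambda/n$, and the first column has $p_r\le Cn^{1-r/2}$. Taking $\theta$ proportional to those $k$ entries gives $p_r(\Phi\theta)\ge(ck\Lambda/n)^{r/2}$. □

## VI. Discussion

### A. Confidentiality vs. Signal Recovery

Let $\sigma=0$ and $k\le n/2$. Exact recovery of all $k$-sparse signals requires $m\ge2k$. Under (R) the entries have no atoms, so for $m=2k$ all maximal minors of $A\Phi$ are almost surely nonzero, and $2k$ measurements suffice. Since $\vartheta$ is nondecreasing in $m$, the limit for exact recovery is $k_2$. For uniform entries the orders are as follows.

| Basis | Measurements that can be released | Sparsity limit at $m=2k$ |
|---|---|---|
| Hadamard, guarantee of [1] | $n/k^2$ | $n^{1/3}$ |
| Walsh–Hadamard, sharp for $k\ge2$ | $n^2/k^2$ | $n^{2/3}$ |
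| Best basis, sharp for $k\ge\log n$ | $\min\{n^3/(k\Lambda),\,n^4/(k^4\Lambda^2)\}$ | $n^{4/5}/\log^{2/5}n$ |

By Lemma 3(b), a typical Haar basis already fails beyond $(n/\log n)^{4/5}$. For sub-Gaussian entries, $\ell_1$ recovery succeeds with $m=\Theta(k\Lambda)$ [2], and at that rate the limit is $k_3$.

### B. Discrete Entries and Quantization

Some condition like (R) is necessary in Proposition 2. Take noiseless Bernoulli measurements and two generic unit vectors in the span of two basis vectors. The two laws of a single measurement have finite supports that can meet only at zero, and zero has probability at most $1/2$. Hence $\vartheta(\Phi,2,m)\ge1-2^{-m}$ in every basis. With any fixed $\sigma>0$, both main results apply to Bernoulli entries with $r=4$. Proposition 2 also survives quantization of the measurements, by data processing.

### C. Implementation Issues

Problem (4) is convex, but we obtain its parameters $\gamma$ from an existence argument, and we give no fast transform for $\Phi_*$. The constants are not optimized. The lower bound concerns a worst-case pair of signals and a public preconditioner. It does not exclude better protection for typical signals, or protection by a secret preconditioner.

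## VII. Conclusions and Future Work

For a fixed symmetric non-Gaussian law with all moments, under (R) and for $k\ge\log n$, the best orthonormal basis allows on the order of $M$ measurements to be released. This extends the guarantee of [1] to much less sparse signals. It also shows that no basis can combine recovery with worst-case confidentiality at sparsity proportional to $n$.

We have not settled the range $k<\log n$, or the case of skewed entries. When $r$ is odd, the terms of $p_r$ can cancel, and our proof of the second term of the lower bound does not apply. Finding an explicit optimal basis with a fast transform is also open.

## Appendix

### 1) Proof of Lemma 1

Let $\rho=\max\{p_{r+2}(x),p_{r+2}(x')\}$. We may assume that $\rho$ is below a small constant, since otherwise the claim is trivial. Put $\tau=\rho^{1/(r+2)}$, $T=\log(1/\tau)$ and $J=3(r+2)$. Then

$$\|x\|_\infty\le\tau,\qquad p_j(x)\le\tau^j\ \ (j\ge r+2),\qquad p_r(x)^2\le p_{r-2}(x)\,p_{r+2}(x)\le\rho.$$

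Let $\chi_x$ be the characteristic function of one measurement. For $|t|\le T$,

$$\log\chi_x(t)=-\frac{(1+\sigma^2)t^2}{2}+B(t)+O(\rho^3),\qquad B(t)=\sum_{\substack{r\le j\le J\\ j\text{ even}}}\frac{\kappa_jp_j(x)(it)^j}{j!}.$$

Here $|B|\le C\rho^{1/2}T^J$, so $e^B=\sum_{u\le6}B^u/u!+O(\rho^3)$. On $[-T,T]$, the function $\chi_x$ is therefore within $O(\rho^3)$ in $L^2$ of

$$e^{-(1+\sigma^2)t^2/2}\Big(1+\frac{\kappa_rp_r(x)(it)^r}{r!}+R(t)\Big), \tag{5}$$

where $R$ is a real even polynomial of bounded degree with coefficients $O(\rho)$.

Outside $[-T,T]$, the function (5) has $L^2$ norm $O(e^{-cT^2})=O(\rho^3)$. The same is immediate for $\chi_x$ if $\sigma>0$.

If $\sigma=0$, there is $\beta>0$ with $|Ee^{iua}|\le(1+u^2)^{-\beta}$ for all $u$. This follows from the variance near zero, from (R) at infinity, and in between from the fact that (R) excludes lattice laws. Concavity of the logarithm then gives

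$$|\chi_x(t)|\le b(t):=(1+\tau^2t^2)^{-\beta/\tau^2}\le(1+\beta t^2)^{-1}.$$

Thus $\int_{|t|>T}|\chi_x|^2\le b(T)\int b=O(e^{-cT^2})$ in this case too.

Let $\varphi$ be the $N(0,1+\sigma^2)$ density. By Plancherel's theorem, one measurement has a density $f_x$ with

$$\|f_x-\varphi(1+P_x)\|_2=O(\rho^3),\qquad P_x=p_r(x)\,h+R_x,$$

where $h$ is a fixed polynomial and $R_x$ has bounded degree and coefficients $O(\rho)$. The $L^1$ error is $O(\rho^2)$, by Cauchy–Schwarz on $[-1/\rho,1/\rho]$ and Chebyshev's inequality outside.

Put $S_x=1+P_x/2-P_x^2/8+P_x^3/16$. The polynomial $S_x^2-1-P_x$ has coefficients $O(\rho^2)$, so

$$\big\|\sqrt{f_x}-\sqrt\varphi\,|S_x|\big\|_2^2\le\|f_x-\varphi S_x^2\|_1=O(\rho^2).$$

The same holds for $x'$. Moreover, $S_x-S_{x'}$ equals $(p_r(x)-p_r(x'))h/2$ up to coefficients $O(\rho)$. Hence

$$\|\sqrt{f_x}-\sqrt{f_{x'}}\|_2\le C\big(|p_r(x)-p_r(x')|+\rho\big).$$

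The square of this Hellinger distance is subadditive over the $m$ independent measurements, and the distance dominates total variation. □

### 2) A Comparison Inequality

The following is a version of the Maurey–Pisier inequality [15] for Haar measure.

**Lemma 4.** *Let $U$ be Haar distributed on $SO(n)$, and let $X=X(U)\in\mathbb R^N$ be $K\sqrt n$-Lipschitz for the Frobenius norm. Let $f$ be a $C^1$ map from $\mathbb R^N$ to a finite-dimensional normed space. For $p\ge1$,*

$$E\|f(X)-Ef(X)\|^p\le(CK)^p\,E\|Df(X)\,G\|^p,$$

*where $G$ is an independent standard Gaussian vector and $C$ is absolute.*

*Proof.* Let $F=f\circ X$ be the composition, and let $\Omega$ be the principal logarithm of an independent Haar matrix. Then $Ue^{\Omega}$ is an independent copy of $U$. For each $t$, the pair $(Ue^{t\Omega},\Omega)$ has the law of $(U,\Omega)$. Since $F$ is Lipschitz, it is differentiable almost everywhere. Integrating along $t\mapsto Ue^{t\Omega}$ and using Jensen's inequality gives

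$$E\|F(U)-EF\|^p\le E\|DF(U)[U\Omega]\|^p.$$

Fix $U$ and put $\Theta(S)=\|DF(U)[US]\|^p$ for skew-symmetric $S$. Let $J_j=e_{2j-1}e_{2j}^T-e_{2j}e_{2j-1}^T$ for $j\le n/2$, and let $O$ be Haar distributed on $O(n)$. The function

$$\psi(t)=E\,\Theta\Big(O\sum_jt_jJ_j\,O^T\Big)$$

is convex and invariant under sign changes of the $t_j$. The law of $\Omega$ is conjugation invariant and $\|\Omega\|\le\pi$. Therefore $E\Theta(\Omega)\le\psi(\pi,\dots,\pi)$.

Let $\Gamma$ be skew-symmetric with independent standard Gaussian entries above the diagonal. It has the law of $O\sum t_jJ_jO^T$, where the $t_j\ge0$ are exchangeable and independent of $O$. Their mean $\mu$ is at least $c\sqrt n$, because $2\sum t_j\ge\|\Gamma\|_F^2/\|\Gamma\|$. Jensen's inequality gives $\psi(\pi,\dots,\pi)\le E\Theta(\pi\Gamma/\mu)$.

Finally, $DX(U)[\pi U\Gamma/\mu]$ is a centered Gaussian vector with covariance at most $(CK)^2I$. Adding independent Gaussian noise to reach that covariance can only increase the mean of a convex function. □

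### 3) Proof of Proposition 3

We use three published facts.

- **Concentration [18].** A 1-Lipschitz function on $SO(n)$ deviates from its mean, or from its median, by more than $t$ with probability at most $Ce^{-cnt^2}$.
- **Gaussian matrices [19].** If $G$ is an $n\times n$ standard Gaussian matrix, then $E\|B\circ G\|\le C(\beta+\sqrt{\log n}\max|B_{ij}|)$, where $\beta$ is the largest Euclidean norm of a row or column of $B$.
- **Kellogg's inequality [20].** A homogeneous polynomial of degree $d$ that is bounded by $1$ on the Euclidean unit ball is $d$-Lipschitz there.

Write $\Phi=\Phi(U)$, $Z=\sqrt n\,\Phi$, $Z^0=\sqrt n\,U$ and $Y=v(Z)/\sqrt n$. Let $z,z^0$ be the $(1,1)$ entries of $Z,Z^0$, and put $q=2\log(en)$. Until $\varepsilon$ is fixed in Step 3, constants do not depend on $\varepsilon$ or $\gamma$.

*Step 1: symmetry and concentration.* For small $\varepsilon$ we have $v'\ge-1/2$, so the objective in (4) is $\frac12$-strongly convex. Its minimizer is unique and continuous in $\gamma$. Adding the optimality inequalities for two inputs gives

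$$\|\Phi(U)-\Phi(U')\|_F\le4\|U-U'\|_F.$$

Thus Lemma 4 applies to $(Z,Z^0)$, and 1-Lipschitz functions of $Z$ have deviation probabilities at most $Ce^{-ct^2}$.

Since $V$ is even, $\Phi(PUP')=P\Phi(U)P'$ for signed permutation matrices $P,P'$ of determinant one. The joint law of a bounded number of entries is therefore unchanged when rows or columns are permuted or negated, because the determinant can be corrected on an unused row or column. In particular, for every unit $\theta$, each coordinate of $Z\theta$ is centered and has $L^p$ norm at most $C\sqrt p$.

Let $h$ be a fixed polynomial, and let $\bar h$ be the average of $h(Z)$ over one row or column. Lemma 4 gives

$$\|\bar h-Eh(z)\|_{L^p}\le C\sqrt{p/n}\,\|h'(z)\|_{L^p}\qquad(p\ge2). \tag{6}$$

Since $(2n)^{1/q}\le C$, the maximum of $|\bar h|$ over all rows and columns has $L^q$ norm bounded in terms of $h$ alone. Likewise, $\max_{ij}|h(Z_{ij})|$ has $L^q$ norm bounded by a power of $\log n$.

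*Step 2: orthogonality.* We have $EY=0$, and the derivative of $v(Z)$ in a direction $G$ is $v'(Z)\circ G$. Conditionally on $Z$, the bound of [19] and Gaussian concentration bound the $L^q$ norm of $\|v'(Z)\circ G\|$ by

$$C\big(\beta+\sqrt q\max_{ij}|v'(Z_{ij})|\big),$$

where $\beta$ is the largest row or column norm of $v'(Z)$. By Step 1, this expression has $L^q$ norm at most $C\varepsilon\sqrt n$. Lemma 4 yields

$$(E\|Y\|^q)^{1/q}\le C\varepsilon. \tag{7}$$

For small $\varepsilon$, the event $\mathcal O=\{\|Y\|\le1\}$ therefore has probability at least $1-n^{-4}$.

The optimality condition for (4) says that $\Phi$ is the Frobenius projection of $W=2U-Y$ onto the operator-norm unit ball. This projection truncates singular values at one. On $\mathcal O$, all singular values of $W$ are at least one, so $\Phi$ is the orthogonal polar factor of $W$.

*Step 3: matching moments.* For $\|S\|\le1/2$, the polar factor of $I-S$ is $I-(S-S^T)/2+O(\|S\|^2)$ in operator norm. Taking $S=U^TY/2$ gives

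$$\big\|\Phi-U+\tfrac14(Y-UY^TU)\big\|\le C\|Y\|^2. \tag{8}$$

This bound also holds outside $\mathcal O$, where it is trivial.

Put $\langle X,X'\rangle_*=n^{-1}E\operatorname{tr}(X^TX')$, so that $\|X\|_*^2\le E\|X\|^2$. By (7) and (8), $\|z-z^0\|_{L^2}\le C\varepsilon$. Interpolation with the bounded $L^{10}$ norm gives $\|z-z^0\|_{L^{5/2}}\le C\varepsilon^{3/4}$. By Hölder's inequality,

$$E\big[(z-z^0)^2|P(z,z^0)|\big]=O(\varepsilon^{3/2})$$

for each fixed polynomial $P$. In particular, $Y^0=v(Z^0)/\sqrt n$ satisfies $\|Y-Y^0\|_*=O(\varepsilon^{7/4})$.

Let $H_l=\mathrm{He}_l(Z^0)/\sqrt n$. Taylor's formula and (8) give

$$E\,\mathrm{He}_{l+1}(z)=E\,\mathrm{He}_{l+1}(z^0)-\frac{l+1}4\big\langle H_l,\ Y^0-U(Y^0)^TU\big\rangle_*+O(\varepsilon^{3/2}). \tag{9}$$

Any fixed number of entries of $Z^0$ converge, with all moments, to independent standard Gaussians. Hence $E\,\mathrm{He}_{l+1}(z^0)\to0$ and $\langle H_l,H_{l'}\rangle_*\to l!\,\mathbf 1_{l=l'}$.

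We claim that the transposed terms vanish in the limit. For $h=\mathrm{He}_l$ and $\tilde h=\mathrm{He}_{l'}$ with $l,l'\ge3$,

$$\langle H_l,UH_{l'}^TU\rangle_*=n^{-3}\sum_{i,i',j,j'}E\big[h(Z^0_{ij})\,Z^0_{ij'}\,\tilde h(Z^0_{i'j'})\,Z^0_{i'j}\big].$$

The $n^2$ terms with $i=i'$ and $j=j'$ are bounded. The $O(n^3)$ terms with exactly one of these equalities tend to $E[\xi h(\xi)]\,E[\xi\tilde h(\xi)]=0$, where $\xi$ is standard Gaussian.

For the remaining terms, write $U=\begin{pmatrix}U_{11}&u^T\\ w&D\end{pmatrix}$. Orthogonality gives $Du=-U_{11}w$. Given the first row and column, the law of $D$ is invariant under right multiplication by rotations fixing $u$. Its conditional mean is thus $-U_{11}wu^T/(1-U_{11}^2)$. Each remaining term consequently equals

$$-\frac1n\,E\left[\frac{(Z^0_{11})^2\;Z^0_{12}h(Z^0_{12})\;Z^0_{21}\tilde h(Z^0_{21})}{1-U_{11}^2}\right]=o(1/n),$$

since $(1-U_{11}^2)^{-1}\to1$ in $L^2$. This proves the claim.

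Uniformly in $\gamma$, equation (9) now reads

$$E\,\mathrm{He}_{l+1}(z)=-\frac{(l+1)!}{4}\,\varepsilon\gamma_l+O(\varepsilon^{3/2})+o(1),\qquad l=3,5,\dots,r-1.$$

Fix $\varepsilon$ small, and then take $n$ large. The $l$th expression is continuous in $\gamma$ and has opposite signs on the faces $\gamma_l=\pm1$. By the Poincaré–Miranda theorem, all these expressions vanish at some common $\gamma$, which we fix. Step 2 gives $Ez^2=1-O(n^{-4})$. Hence the moments of $z$ up to order $r$ are Gaussian up to $O(n^{-4})$.

Now expand $E(Z\theta)_1^r$ for a unit vector $\theta$. Terms containing an odd power of an entry vanish. By exchangeability, the mean of a product of even powers of distinct entries differs by $O(1/n)$ from the mean of the product of the corresponding row averages. By (6), it therefore equals its Gaussian value up to $O(n^{-1/2})$. The coefficients of these terms are nonnegative and have bounded sum. Thus, uniformly in $\theta$,

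$$E\,p_r(Z\theta)=(r-1)!!\,n+O(\sqrt n). \tag{10}$$

*Step 4: short tails.* Fix $k$, a set $I$ of $\lceil\Lambda\rceil$ rows, and a column $j$. On $\mathcal O$, the matrix $\Phi^TW$ is symmetric, so $W=\Phi W^T\Phi$. Equivalently, $v(Z)=R$ on $\mathcal O$, where

$$R=2Z^0-\frac1nZ\big(2Z^0-v(Z)\big)^TZ.$$

By symmetry, $ER=0$. The derivative of $Re_j$ in a direction $(G,G^0)$ is

$$\Big[2G^0-GW^T\Phi-\Phi W^TG-2\Phi(G^0)^T\Phi+\Phi\big(v'(Z)\circ G\big)^T\Phi\Big]e_j.$$

For independent standard Gaussian $G,G^0$, each of the five terms is conditionally a Gaussian vector whose covariance has norm at most

$$\zeta^2=C\Big(1+\|Y\|^2+\max_{j'}\frac1n\sum_iv'(Z_{ij'})^2Z_{ij}^2\Big).$$

For the last term, this holds because the coordinates of $(v'(Z)\circ G)^T\Phi e_j$ are conditionally independent and $\|\Phi\|\le1$. Step 1 and (7) give $\|\zeta\|_{L^q}\le C$. Applying Lemma 4 with $p=2\Lambda\le q$, we obtain

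$$\big\|\,\|R_{I,j}\|_2\big\|_{L^p}\le C\sqrt\Lambda.$$

Since $v$ has degree $r+1$ and $\varepsilon$ is now fixed, $t^r\le C(1+v(t)^2)$ for all real $t$. On $\mathcal O$, it follows that $\|Z_{I,j}\|_r^r\le C(\Lambda+\|R_{I,j}\|_2^2)$. Therefore

$$\big\|\mathbf 1_{\mathcal O}\|Z_{I,j}\|_r\big\|_{L^p}\le C\Lambda^{1/r}.$$

Define

$$N_I=\max_{|S|=k}\Big(\sum_{j\in S}\|Z_{I,j}\|_r^2\Big)^{1/2}.$$

Always $N_I\le n$, and Hölder's inequality gives

$$EN_I\le C\sqrt k\,(n/k)^{1/p}\Lambda^{1/r}+n^{-3}\le C\sqrt k\,\Lambda^{1/r}.$$

The function $N_I$ is 1-Lipschitz in $Z$. Take a union bound over $k$ and the at most $n^{\lceil\Lambda\rceil}$ sets $I$. With probability at least $1-1/n$, all such $k,I$ and all unit $k$-sparse $\theta$ satisfy

$$\|(Z\theta)_I\|_r\le N_I\le C\big(\sqrt k\,\Lambda^{1/r}+\log n\big). \tag{11}$$

*Step 5: all sparse vectors.* Let $\mathcal T$ be the set of vectors $u$ such that

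$$\|u\|_2\le\sqrt n,\qquad \|u\|_\infty\le C\sqrt{\log n},\qquad p_{2r-2}(u)\le Cn,\qquad |p_r(u)-(r-1)!!\,n|\le C\sqrt n.$$

For a fixed unit $\theta$, Lemma 4 gives $\operatorname{Var}p_r(Z\theta)\le C\,Ep_{2r-2}(Z\theta)\le Cn$. Together with Step 1 and (10), this shows that $\Pr\{Z\theta\in\mathcal T\}\ge1/2$. The distance from $Z\theta$ to $\mathcal T$ is thus a 1-Lipschitz function of $Z$ with median zero.

For each support of size $k$, take a $1/(2r+4)$-net of its unit sphere. These nets have at most $e^{Ck\Lambda}$ points in total, and $k\Lambda\ge\log(en)$. By concentration, with probability at least $1-1/n$, every net point for every $k$ has a decomposition

$$Z\theta=u+w,\qquad u\in\mathcal T,\qquad\|w\|_2^2\le Ck\Lambda.$$

Fix a realization for which this event, $\mathcal O$ and (11) all hold.

Let $I$ index the $\lceil\Lambda\rceil$ coordinates of $w$ that are largest in absolute value. The other coordinates are at most $C\sqrt k$, so they contribute at most $C\Lambda k^{r/2}$ to $p_r(w)$. On $I$, use (11) and $\|u_I\|_r\le C\log n$. This gives

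$$p_r(w)\le C(\Lambda k^{r/2}+\log^rn)\le Cn^{r/2}\Delta.$$

Consequently,

$$|p_r(u+w)-p_r(u)|\le C\big(p_{2r-2}(u)^{1/2}\|w\|_2+p_r(w)\big)\le Cn^{r/2}\Delta.$$

Since $r+2\le2r-2$ and $\|w\|_\infty\le2\sqrt n$, we also have

$$p_{r+2}(u+w)\le C\big(n+n\,p_r(w)\big)\le Cn^{r/2+1}\Delta.$$

The two homogeneous polynomials

$$p_r(\Phi\theta)-(r-1)!!\,n^{1-r/2}\|\theta\|_2^r\qquad\text{and}\qquad p_{r+2}(\Phi\theta)$$

are therefore $O(\Delta)$ on every net. By Kellogg's inequality, their largest absolute values on each sphere are at most twice those on its net. □

### 4) Proof of Proposition 4

Write $\omega=\omega_k(\Phi)$, $\nu=\min_{\mathcal S_k(\Phi)}p_r$ and $s=\lfloor k/r\rfloor\ge k/(2r)$. Put

$$Q(x)=p_r(x)-\nu\|x\|_2^r,$$

and let $T$ be the symmetric $r$-linear form with $T(x,\dots,x)=Q(x)$. Let $\mathcal B$ be the convex hull of $\mathcal S_s(\Phi)$.

A signed sum of $r$ elements of $\mathcal S_s(\Phi)$ is $k$-sparse in $\Phi$ and has norm at most $r$. Polarization and multilinearity give

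$$|T(x_1,\dots,x_r)|\le\frac{r^r}{r!}\,\omega\qquad(x_1,\dots,x_r\in\mathcal B). \tag{12}$$

If a unit vector $\theta$ has at most $d$ nonzero entries, where $d\ge s$, then

$$\sqrt{s/d}\ \Phi\theta\in\mathcal B. \tag{13}$$

Indeed, in coefficient space the support function of $\mathcal B$ at $w$ is the Euclidean norm of the $s$ largest entries of $w$, which is at least $\sqrt{s/d}\,\langle w,\theta\rangle$.

For a unit vector $x$, direct computation gives

$$T(x,\dots,x,e_i,e_i)=x_i^{r-2}-\nu\,\frac{1+(r-2)x_i^2}{r-1}. \tag{14}$$

This equals $1-\nu$ at $x=e_i$, and $-\nu/(r-1)$ at $x=e_j$ for $j\ne i$.

*First term.* By (14), the sum of the squared entries of $T$ is at least

$$n(1-\nu)^2+n(n-1)\frac{\nu^2}{(r-1)^2}\ge cn.$$

This sum is the same in every orthonormal basis. We can therefore fix $r-2$ arguments of $T$ to be columns of $\Phi$ so that the remaining bilinear form, written as a matrix $B$ in the basis $\Phi$, has mean squared entry $\mu^2\ge cn^{1-r}$.

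Keep the $s$ columns of $B$ of largest norm, and call the resulting rows $b_i\in\mathbb R^s$. Their total energy is at least $ns\mu^2$. Call a row heavy if $\|b_i\|_2^2\ge s\mu^2/2$. The heavy rows have total energy at least $ns\mu^2/2$.

Let $\lambda=\min\{s,\Lambda\}$, and let $w$ be uniform on the unit sphere of $\mathbb R^s$. Then

$$\Pr\big\{\langle b_i,w\rangle^2\ge c\lambda\|b_i\|_2^2/s\big\}\ge e^{-\lambda}\ge\frac s{en}. \tag{15}$$

To see the first inequality, represent $w$ as a normalized Gaussian vector. The square of its component along $b_i$ exceeds $c\lambda$ with probability at least $2e^{-\lambda}$. Independently, the other components have energy at most $2s$ with probability at least $1/2$.

By averaging, there is a $w$ for which the heavy rows satisfying the event in (15) have total energy at least $s^2\mu^2/(2e)$. If there are more than $s$ such rows, keep any $s$ of them; their energy is at least $s^2\mu^2/2$. In either case we obtain a set $I$ of at most $s$ rows with

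$$\sum_{i\in I}\langle b_i,w\rangle^2\ge c\lambda s\mu^2.$$

Thus $B$ takes a value of at least $c\sqrt{\lambda s}\,\mu$ on a pair of unit $s$-sparse vectors. Since $k\ge\log n$, we have $\lambda\ge c\Lambda$, and (12) gives

$$\omega\ge c\sqrt{k\Lambda}\;n^{-(r-1)/2}.$$

*Second term.* Equations (12)–(14), with $d=n$, give

$$\omega\ge c(s/n)^{r/2}\max\{|1-\nu|,\ \nu/(r-1)\}\ge c(k/n)^{r/2}.$$

We may therefore assume that $\Lambda$ exceeds a large constant. We may also assume that $\omega\le\Lambda(k/n)^{r/2}$, since otherwise we are done. Apply (14) to a column $x$ of $\Phi$ and an index with $x_i^2\le1/n$. By (12) and (13),

$$\nu\le C\Big(\frac1n+\frac{n\omega}s\Big)\le C\Lambda\,\frac kn\le e^{-\Lambda/2}. \tag{16}$$

Put $Z=\sqrt n\,\Phi$. We distinguish two cases.

Suppose first that some row $i$ of $Z$ has at least half of its energy in entries larger than $\Lambda$ in absolute value. There are at most $d=n/\Lambda^2$ such entries, and $d\ge s$. Let $\theta$ be the normalized restriction of the row to them. Then $(\Phi\theta)_i\ge2^{-1/2}$, so $Q(\Phi\theta)\ge2^{-r/2}-\nu\ge c$. By (12) and (13), $\omega\ge c\Lambda^r(s/n)^{r/2}$, which is more than required.

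Otherwise, the average of $Z_{ij}^2\,\mathbf 1\{1/2\le|Z_{ij}|\le\Lambda\}$ over all entries is at least $1/4$. Split this average into dyadic ranges. Since $\sum1/t\le4$ over $t=1/2,1,2,\dots$, there is $t\in[1/2,\Lambda]$ such that a fraction at least $1/(64t^3)$ of the entries satisfy $|Z_{ij}|\ge t$. Replacing $\Phi$ by $-\Phi$ if necessary, a fraction at least $\eta=1/(128t^3)$ satisfy $Z_{ij}\ge t$. Set

$$h=\Big\lfloor\frac{\Lambda}{2r\log(2/\eta)}\Big\rfloor.$$

For large $\Lambda$, we have $1\le h\le\eta n/2$ and $ht^r\ge c\Lambda$.

As in [17], count the pairs consisting of a column and $h$ rows whose entries in that column are all at least $t$. By convexity, some set $I$ of $h$ rows has this property on a set $J$ of columns with

$$|J|\ge n\binom{\eta n}{h}\Big/\binom nh\ge n(\eta/2)^h\ge ne^{-\Lambda/(2r)}\ge s.$$

The vector $x=\sqrt s\,\Phi\mathbf 1_J/|J|$ lies in $\mathcal B$, being the average of $\Phi\mathbf 1_S/\sqrt s$ over the $s$-element subsets $S$ of $J$. It satisfies $x_i\ge t\sqrt{s/n}$ for $i\in I$, and $\|x\|_2^2=s/|J|$. Since $r$ is even, the other coordinates contribute nonnegatively to $p_r(x)$. Using (16),

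$$Q(x)\ge(s/n)^{r/2}\big(ht^r-\nu e^{\Lambda/4}\big)\ge c\Lambda(k/n)^{r/2}.$$

By (12), $\omega\ge c\Lambda(k/n)^{r/2}$. Together with the first term, this proves $\omega\ge c\Delta$. □
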